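# Violated Sets in the Simultaneous Projections Method Have Eventual Period at Most Two for Every Constant Relaxation in (0, 2)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the relaxed Cimmino method, with fixed weights and a constant relaxation parameter $\alpha$, for a consistent or inconsistent system of linear inequalities. For $0<\alpha<2$ it is known to converge to a weighted least squares solution. We show that throughout this range, with no nondegeneracy assumption, the $k$th and $(k+2)$th iterates violate the same inequalities for all but a bounded number of values of $k$. The bound depends on the matrix, the weights and $\alpha$, but not on the right hand side or the starting point. From some index on, the error is exactly a finite sum of geometric sequences, so the limit can be recovered from finitely many iterates. For each $\alpha\in(1,2)$ period two occurs in some system. For each $\alpha>2$ there is a system on which the method converges but the violated sets need not become periodic.

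## 1. INTRODUCTION

Large systems of linear inequalities, such as those of image reconstruction, are often treated by projection methods, and measurement errors often make them inconsistent. The survey [5] describes the known results for that situation.

Cimmino's method [6] was extended from equations to inequalities by Censor and Elfving [4]. De Pierro and Iusem [8, Theorem 3] proved that, for every relaxation parameter $\alpha\in(0,2)$ and every starting point, the iterates converge to a weighted least squares solution. Combettes [7] treated convex sets in Hilbert space. A linear rate follows from Hoffman's bound [11] by error bound arguments like those of Luo and Tseng [15].

These results leave open how the limit is approached. Each step applies an affine map determined by the set of currently violated inequalities. If the limit lies on none of the bounding hyperplanes, this set is eventually constant. That is the nondegeneracy hypothesis of the usual identification theory [14], and it fails for every consistent system on which the method does not terminate. Identification results without such a hypothesis are available for primal-dual methods [9], and non-oscillation theorems have recently appeared for gradient flows [17, 18]. However, piecewise linear systems can switch forever [16], and an overrelaxed step, unlike a flow, can overshoot. We shall see that the violated set need not settle when $\alpha>1$.

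In this paper we determine what happens for every constant $\alpha\in(0,2)$, with no assumption on the system. The violated set repeats every two steps, apart from a number of exceptions bounded independently of the right hand side and the starting point. The iterates eventually obey an exact formula, which gives their exact rate and allows the limit to be computed by extrapolation. The results hold under a spectral condition weaker than $\alpha<2$. This condition allows steps beyond the reciprocal of the largest eigenvalue of the normal matrix whenever that eigenvalue is simple. The constant 2 is best possible. We know of no earlier result of this kind for such steps.

Geometrically, an error that stops reversing its direction never starts again, and its direction converges. For this part we adapt the monotonicity of Rayleigh quotients (see [2]) and Łojasiewicz's length argument (see [1, 12]). The main point is the other case: an error that reverses forever must jump between two fixed rays, and the motion transverse to those rays has a monotone quantity of its own. The conclusion recalls the period two theorem for symmetric threshold networks [10], which concerns a finite state space.

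## 2. THE ALGORITHM

Consider the system
$$\langle a^i,x\rangle\le b_i\qquad(1\le i\le r)\tag{1}$$
in $\mathbb R^n$, scaled so that $\|a^i\|=1$, and weights $\lambda_i>0$ with $\sum\lambda_i=1$. Put $\rho_i(x)=\langle a^i,x\rangle-b_i$ and $t^+=\max\{t,0\}$. The projection on the $i$th half space is $P_ix=x-\rho_i(x)^+a^i$. Let $P=\sum\lambda_iP_i$.

ALGORITHM. Given $x^0\in\mathbb R^n$ and $\alpha>0$, let
$$x^{k+1}=x^k+\alpha(Px^k-x^k)=x^k-\alpha\sum_{i=1}^r\lambda_i\rho_i(x^k)^+a^i.\tag{2}$$

The convex function $f(x)=\sum\lambda_i\|P_ix-x\|^2$ has gradient $2(x-Px)$. Thus the fixed points of $P$ are the minimizers of $f$, which are the solutions of (1) when there are any. The *violated set* at step $k$ is
$$V_k=\{i:\rho_i(x^k)>0\}.$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the normal matrix $M=\sum\lambda_ia^i(a^i)^T$, with $\mu_2=0$ if $n=1$. In Sections 3 and 4 we assume
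$$\gamma:=2-\alpha(\mu_1+\mu_2)>0.\tag{3}$$
Since $M$ is positive semidefinite with trace 1, *condition (3) holds for every system when $0<\alpha<2$*. It also holds for Cimmino's original choice $\alpha=2$ when the $a^i$ span a space of dimension at least 3.

## 3. AUXILIARY RESULTS

A *constant* is a positive number depending only on the $a^i$, the $\lambda_i$ and $\alpha$, and never on $b$ or $x^0$. The letters $c,C$ denote constants that may change from line to line.

Let $L(x)=\|x\|^2-\alpha\langle Mx,x\rangle$. For orthonormal $u,v$, Ky Fan's maximum principle gives $\langle Mu,u\rangle+\langle Mv,v\rangle\le\mu_1+\mu_2$, that is,
$$L(u)+L(v)\ge\gamma.\tag{4}$$
In particular, if $x\ne0$ and $L(x)\le0$, then $L$ is positive definite on $x^\perp$.

Our induction requires a wider class of iterations. A *scheme* of period $p\in\{1,2\}$ consists of disjoint sets $E_k,D_k\subset\{1,\dots,r\}$ depending only on $k$ modulo $p$. Let $s_i^k(x)$ equal $\rho_i(x)$ for $i\in E_k$, $\rho_i(x)^+$ for $i\in D_k$, and $0$ otherwise. An *orbit* of the scheme is a sequence with $x^{k+1}=Q_kx^k$, where
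$$Q_kx=x-\alpha\sum_i\lambda_is_i^k(x)a^i.$$
There are finitely many schemes. When $p=1$ we may drop the subscript $k$. The algorithm (2) is the scheme with $p=1$, $E=\varnothing$, $D=\{1,\dots,r\}$.

The first lemma is a version of the standard error bound argument. Its proof uses only $\alpha\mu_1<2$.

LEMMA 1. *The maps $Q_k$ are nonexpansive. There are constants $C$ and $\theta<1$ such that for each orbit $\{x^k\}$ there is an orbit $\{y^k\}$ with $y^{k+p}=y^k$ and*
$$\|x^{k+m}-y^{k+m}\|\le C\theta^m\|x^k-y^k\|\qquad(k,m\ge0).$$

*Proof.* For $s\in\mathbb R^r$ write $|s|^2=\sum\lambda_is_i^2$, so that $\|\sum\lambda_is_ia^i\|^2\le\mu_1|s|^2$. Since $(s_i^k(x)-s_i^k(y))\langle a^i,x-y\rangle\ge(s_i^k(x)-s_i^k(y))^2$,
$$\|Q_kx-Q_ky\|^2\le\|x-y\|^2-\alpha(2-\alpha\mu_1)|s^k(x)-s^k(y)|^2.\tag{5}$$
Similarly, for $s=s^k(x)$ we have $s_i\langle a^i,x\rangle=s_i^2+s_ib_i$, and therefore
$$\|Q_kx\|^2\le\|x\|^2-\alpha(2-\alpha\mu_1)|s|^2+2\alpha|s||b|\le\|x\|^2+\Gamma$$
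with $\Gamma$ independent of $x$.

Let $Q=Q_{p-1}\cdots Q_0$. For $0<t<1$ the contraction $tQ$ has a fixed point $x_t$, and $(1-t^2)\|Qx_t\|^2\le2\Gamma$. Hence $\|x_t-Qx_t\|^2\le2\Gamma(1-t)$. The range of $I-Q$ is a finite union of polyhedra, so it is closed, and it therefore contains $0$. Thus there is an orbit $\{\bar y^k\}$ of period $p$.

Let $Y$ be the set of vectors $e$ satisfying, for every $k$,
$$\langle a^i,e\rangle=0\quad(i\in E_k),\qquad\rho_i(\bar y^k+e)\le s_i^k(\bar y^k)\quad(i\in D_k).\tag{6}$$
It contains $0$. Periodicity gives $\sum_{k<p}\sum_i\lambda_is_i^k(\bar y^k)\langle a^i,e\rangle=0$. For $e\in Y$ no term of this sum is positive, so all terms vanish. It follows that $s^k(\bar y^k+e)=s^k(\bar y^k)$, and that $\{\bar y^k+e\}$ is an orbit.

Put $e^k=x^k-\bar y^k$ and $\Delta_k=|s^k(x^k)-s^k(\bar y^k)|$. By (5),
$$\|e^{k+1}-e\|^2\le\|e^k-e\|^2-c\Delta_k^2\qquad(e\in Y).\tag{7}$$
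The vector $e^k$ violates the conditions (6) of index $k$ by at most $C\Delta_k$. Since $\|e^{k+1}-e^k\|\le\alpha\Delta_k$, it violates those of index $k+1$ by at most $C(\Delta_k+\Delta_{k+1})$. Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by the largest violation of its defining inequalities, times a factor depending only on their coefficient matrix. So $\operatorname{dist}(e^k,Y)^2\le C(\Delta_k^2+\Delta_{k+1}^2)$, and (7) gives
$$\operatorname{dist}(e^{k+2},Y)\le\theta^2\operatorname{dist}(e^k,Y)$$
for a constant $\theta<1$.

By (7), all terms after $e^k$ lie within $\operatorname{dist}(e^k,Y)$ of the projection of $e^k$ on $Y$. Hence $e^k\to e^*\in Y$ and $\|e^k-e^*\|\le2\operatorname{dist}(e^k,Y)$. Take $y^k=\bar y^k+e^*$. ∎

Let $T_k$ be the map $Q_k$ for $b=0$. With $N_S=I-\alpha\sum_{i\in S}\lambda_ia^i(a^i)^T$ and $B_k=N_{E_k}$,
$$T_kx=B_kx-\alpha\sum_{i\in D_k}\lambda_i\langle a^i,x\rangle^+a^i.$$
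This map is positively homogeneous. At each point it agrees with one of its *pieces*, the symmetric matrices $N_S$ with $E_k\subset S\subset E_k\cup D_k$. Every piece $N$ satisfies $\|N\|\le1$ and $\langle Nx,x\rangle\ge L(x)$.

Put $q_k(x)=\langle T_kx,x\rangle$. The inequality $((t+h)^+)^2\le(t^++h)^2$ gives
$$q_k(x+d)\ge q_k(x)+2\langle T_kx,d\rangle+L(d).\tag{8}$$
Adding two instances of (8), we get
$$\langle T_kx-T_ky,x-y\rangle\ge L(x-y).\tag{9}$$

For a sequence $z^{k+1}=T_kz^k$ we write
$$h_k=\langle z^k,z^{k+1}\rangle=q_k(z^k),\qquad\kappa_k=h_{k+1}/h_k,\qquad d^k=z^{k+2}-\kappa_kz^k,\tag{10}$$
provided $h_k\ne0$. Then $d^k\perp z^{k+1}$. If $\kappa_k>0$, we apply (8) at $x=\kappa_kz^k$ and use $T_{k+2}=T_k$ to obtain
$$h_{k+2}\ge\kappa_kh_{k+1}+L(d^k).\tag{11}$$

Let $W_k$, depending on $k$ modulo $p$, be the smallest subspaces such that
$$a^i\in W_{k+1}\quad(i\in D_k),\qquad B_kW_k\subset W_{k+1}.\tag{12}$$
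Every piece of $T_k$ maps $W_k$ into $W_{k+1}$. Call a scheme *admissible* if $p=1$, or if $p=2$ and $L$ is positive definite on $W_0$ and on $W_1$. For an admissible scheme,
$$\mathbb R^n=W_k\oplus W_{k+1}^\perp,\qquad B_kW_{k+1}^\perp\subset W_{k+2}^\perp.\tag{13}$$
The inclusion follows from (12), the symmetry of $B_k$, and $W_{k+2}=W_k$. The direct sum is clear if $p=1$. If $p=2$ and $x\in W_k\cap W_{k+1}^\perp$, then $L(x)\le\langle B_kx,x\rangle=0$, so $x=0$. Since this holds for both parities, $\dim W_0=\dim W_1$, which proves (13).

To an admissible scheme we attach a set $X$ of unit vectors, a map $R$ and a function $\varphi$.

* If $p=1$, let $Ru=Tu/\|Tu\|$ whenever $Tu\ne0$, let $\varphi=q$, and let $X=\{u:\|u\|=1,\ q(u)\ge0,\ Tu\ne0\}$.
* If $p=2$, let $X$ be the unit sphere of $W_0$, $Ru=T_1T_0u/\|T_1T_0u\|$, and $\varphi(u)=q_1(T_0u)/q_0(u)$.

For $p=2$ we have $q_k(x)\ge c\|x\|^2$, and hence $\|T_kx\|\ge c\|x\|$, on $W_k$. So $R$ and $\varphi$ are well defined and Lipschitz on $X$.

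For $p=1$, $\varphi$ is Lipschitz on the whole unit sphere. If $\nu$ is the least modulus of a nonzero eigenvalue of any $N_S$, then $\|Tu\|^2\ge\nu|q(u)|$. Consequently
$$|q(u)|\ge\nu\langle u,Ru\rangle^2\qquad(\|u\|=1,\ Tu\ne0).\tag{14}$$

Let $\Sigma$ be the finite set of real eigenvalues of all the matrices $N_S$ and $N_{S'}N_S$.

LEMMA 2. *For an admissible scheme and $u\in X$,*
$$\|Ru-u\|^2+\operatorname{dist}(\varphi(u),\Sigma)\le C\,[\varphi(Ru)-\varphi(u)].$$
*If $p=1$, then also $q(Ru)\ge\min\{\gamma,\nu\}$.*

*Proof.* We use Temple's inequality. Let $G$ be self-adjoint with spectrum in $\Sigma$, let $\|u\|=1$, and let $t=\langle Gu,u\rangle$ lie between consecutive points $\sigma<\sigma'$ of $\Sigma$. Then
$$0\le\langle Gu-\sigma u,Gu-\sigma'u\rangle=\|Gu-tu\|^2-(t-\sigma)(\sigma'-t).$$
Hence
$$\operatorname{dist}(t,\Sigma)\le C\|Gu-tu\|^2,\tag{15}$$
which is also trivially true for $t\in\Sigma$.

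Let $p=1$, and write $Tu=tu+w$ with $t=q(u)\ge0$ and $w\perp u$. By (8), $t\ge L(u)$ and (4),
$$q(Tu)\ge t^3+2t\|w\|^2+L(w)\ge t\|Tu\|^2+\gamma\|w\|^2.$$
Therefore
$$q(Ru)-q(u)\ge\gamma\,\frac{\|w\|^2}{\|Tu\|^2}=\gamma\,(1-\langle u,Ru\rangle^2).$$
Since $\langle u,Ru\rangle\ge0$, we have $\|Ru-u\|^2\le2(1-\langle u,Ru\rangle^2)$. Also $\|Tu\|\le1$, and $\operatorname{dist}(t,\Sigma)\le C\|w\|^2$ by (15). This proves the first claim. The second follows from the last display and (14).

Let $p=2$, and use (10) with $z^0=u$. Here $0<h_k\le1$ and $d^k\in W_k$, so (11) gives $\kappa_{k+1}\ge\kappa_k+c\|d^k\|^2$. Thus
$$\varphi(Ru)-\varphi(u)=\kappa_2-\kappa_0\ge c\|d^0\|^2.$$
On the other hand, $\|Ru-u\|\le2\|d^0\|/\|z^2\|\le C\|d^0\|$. Finally, take pieces with $z^1=Nu$ and $z^2=N'z^1$. The operator $N'N$ on $W_0$ is self-adjoint for the inner product $\langle N\cdot,\cdot\rangle$, and its Rayleigh quotient at $u$ is $\kappa_0$. In this inner product (15) gives
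$$\operatorname{dist}(\kappa_0,\Sigma)\le C\langle Nd^0,d^0\rangle/h_0\le C\|d^0\|^2.\qquad∎$$

LEMMA 3. *For an admissible scheme and any $u^0,\dots,u^m\in X$,*
$$\sum_{j<m}\|u^{j+1}-u^j\|\le C\Big(1+\sum_{j<m}\|u^{j+1}-Ru^j\|^{1/2}\Big).$$

*Proof.* The function $\psi(t)=\int_0^t\operatorname{dist}(s,\Sigma)^{-1/2}\,ds$ is Hölder continuous with exponent $1/2$. Hence $\Psi=\psi\circ\varphi$ is bounded and has the same property.

Let $u\in X$ and $\Delta=\varphi(Ru)-\varphi(u)$. By Lemma 2, $\operatorname{dist}(s,\Sigma)\le C\Delta$ for $\varphi(u)\le s\le\varphi(Ru)$. Therefore
$$\Psi(Ru)-\Psi(u)\ge c\sqrt\Delta\ge c\|Ru-u\|.$$
It follows that
$$\|u^{j+1}-u^j\|\le C[\Psi(u^{j+1})-\Psi(u^j)]+C\|u^{j+1}-Ru^j\|^{1/2}.$$
Sum over $j$. ∎

For $i\in D_0$ let $\ell_{i0}(u)=\langle a^i,u\rangle$. If $p=2$ and $i\in D_1$, let $\ell_{i1}(u)=\langle a^i,T_0u\rangle/\|T_0u\|$. These functions are Lipschitz on $X$.

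LEMMA 4. *For an admissible scheme in which some $D_k$ is nonempty, there is a constant $\delta$ such that*
$$\|Ru-u\|+\max_{i,j}|\ell_{ij}(u)|\ge\delta\qquad(u\in X\cap W_0).$$

*Proof.* Suppose not. If $p=1$, then $\|Tu-q(u)u\|\le\|Ru-u\|$ on $X$. Compactness therefore gives a unit eigenvector $u\in W_0$ of $B$ that is orthogonal to all $a^i$, $i\in D$. The subspace $u^\perp$ satisfies (12), so $W_0\subset u^\perp$, which is absurd.

If $p=2$, compactness gives $u\in X$ with $Ru=u$ at which all $\ell_{ij}$ vanish. Then $u'=T_0u$ equals $B_0u$, and $B_1u'$ is a multiple of $u$. So $(u')^\perp$ and $u^\perp$ satisfy (12) in the roles of $W_0$ and $W_1$. Hence $W_0\subset(u')^\perp$, contradicting $\langle u,u'\rangle=q_0(u)>0$. ∎

We turn to the directions with $q<0$, on which a step overshoots. They can exist only if $\alpha\mu_1>1$.

LEMMA 5. *Let $L(x)<0$ and $L(y)<0$, and let $d\perp x$ and $e\perp y$ be nonzero. Then*
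$$\langle d,e\rangle^2L(x)L(y)<\langle x,y\rangle^2L(d)L(e).$$

*Proof.* Let $\omega=\alpha\mu_1-1>0$, and let $\xi$ be a unit eigenvector of $M$ for $\mu_1$. Put $\Omega=I-2\xi\xi^T$ and $[z,z']=\langle\Omega z,z'\rangle$. This is a Lorentzian form, and $\Omega$ preserves it. Since $1-\alpha\mu_2=\omega+\gamma$, we have $L(z)\ge\omega[z,z]$, strictly unless $z$ is a multiple of $\xi$.

Thus we may scale so that $[x,x]=[y,y]=-1$. Since $[x,\Omega d]=[\Omega y,e]=0$, the numbers $[d,d]$ and $[e,e]$ are positive, and we scale them to 1. In particular neither $d$ nor $e$ is a multiple of $\xi$. Hence
$$0<L(x)L(y)\le\omega^2<L(d)L(e).\tag{16}$$

The form is positive definite on $U=\{z:[x,z]=0\}$. Write $\Omega y=tx+y'$ and $e=\tau x+e'$ with $y',e'\in U$. Then
$$[y',y']=t^2-1,\qquad[e',e']=1+\tau^2,\qquad[y',e']=t\tau.$$
The Cauchy–Schwarz inequality in $U$ gives $t^2\tau^2\le(t^2-1)(1+\tau^2)$, that is, $1+\tau^2\le t^2$. Applying it again, with $\Omega d\in U$,
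$$\langle d,e\rangle^2=[\Omega d,e']^2\le1+\tau^2\le t^2=[x,\Omega y]^2=\langle x,y\rangle^2.$$
Since $t^2\ge1$, this and (16) prove the lemma. ∎

For a scheme with $p=1$, let $Z$ be the set of unit vectors $u$ such that $q(T^ku)<0$ for all $k\ge0$. Clearly $R(Z)\subset Z$.

LEMMA 6. *For each $u\in Z$ there is $\kappa>0$ with $T^2u=\kappa u$. The set $Z$ is finite.*

*Proof.* Use (10) with $z^0=u$. Now $L(z^k)\le h_k<0$ and $\kappa_k>0$. By (4), $L(d^k)\ge\gamma\|d^k\|^2$. Put $m_k=L(d^k)/|h_{k+1}|$. Dividing (11) by the negative number $h_{k+1}$ gives $\kappa_{k+1}\le\kappa_k-m_k$, so $\sum m_k\le\kappa_0$.

Next,
$$d^{k+1}=Tz^{k+2}-T(\kappa_kz^k)+(\kappa_k-\kappa_{k+1})z^{k+1}.$$
By (9) and $d^k\perp z^{k+1}$, we get $\langle d^{k+1},d^k\rangle\ge L(d^k)$. If $d^k\neq0$, then $d^{k+1}\ne0$, and Lemma 5 with $x=z^{k+1}$, $y=z^{k+2}$ yields
$$L(d^k)^2\,|h_{k+1}|\,|h_{k+2}|\le h_{k+1}^2\,L(d^k)L(d^{k+1}).$$
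This says that $m_{k+1}\ge m_k>0$. Since $\sum m_k$ is finite, $d^0=0$, which is the first claim.

Choose pieces $N,N'$ with $u'=Tu=Nu$ and $Tu'=N'u'=\kappa u$. There are finitely many such pairs, so it suffices to show that no $\tilde u\in Z$ other than $\pm u$ has the same pair. Suppose one does, with $N'N\tilde u=\tilde\kappa\tilde u$, and let $\Pi$ be the plane spanned by $u,\tilde u$.

If $\langle Nu,\tilde u\rangle=0$, then $L$ is negative definite on $\Pi$, contrary to (4). So $\langle Nu,\tilde u\rangle\ne0$. The symmetry of $NN'N$ gives $(\kappa-\tilde\kappa)\langle Nu,\tilde u\rangle=0$, and hence $N'N=\kappa I$ on $\Pi$.

Take a nonzero $d\in\Pi$ with $d\perp u'$, and let $e=Nd$. Then $e\perp u$, and
$$\langle d,e\rangle\ge L(d)>0,\qquad\kappa\langle d,e\rangle=\langle N'e,e\rangle\ge L(e)>0,$$
$$L(u)L(u')\ge q(u)q(u')=\kappa\langle u,u'\rangle^2.$$
Thus $\langle d,e\rangle^2L(u)L(u')\ge\langle u,u'\rangle^2L(d)L(e)$, contradicting Lemma 5. ∎

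LEMMA 7. *Let $p=1$ and $\eta>0$. There is an integer $m\ge1$ with the following property. If $u^0,\dots,u^m$ are unit vectors with $q(u^j)<0$ for all $j$ and $\|u^{j+1}-Ru^j\|\le1/m$ for $j<m$, then $\|u^0-v\|<\eta$ for some $v\in Z$.*

*Proof.* Otherwise take a counterexample for each $m$, and pass to a subsequence along which every $u^j$ converges to some $v^j$. Then $v^0\notin Z$, $Ru^j\to v^{j+1}$, and $L(v^j)\le q(v^j)\le0$.

By (4), $\langle v^j,v^{j+1}\rangle\ne0$. Passing to the limit in (14) shows that $q(v^j)\ne0$. So $q(v^j)<0$, $R$ is continuous at $v^j$, and $v^{j+1}=Rv^j$. Hence $v^0\in Z$, a contradiction. ∎

## 4. CONVERGENCE RESULTS

Define $V_k$ for an orbit of any scheme as in Section 2. We say that the orbit *switches at $k$* if $V_k\cap D_k\ne V_{k+2}\cap D_k$.

THEOREM 1. *Assume (3). The number of switches of an orbit of an admissible scheme is bounded by a constant.*

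*Proof.* We first treat all admissible schemes with $p=2$, and then those with $p=1$. In each case we use induction on $\sum_{k<p}|D_k|$. If this sum is zero there are no switches, so assume it is positive.

For a finite interval of integers $J$, let $\operatorname{sw}(J)$ count the switches $k$ with $k,k+2\in J$. Cutting $J$ in two loses at most two switches.

Call $J$ *quiet* if, for some residue $j$ and some $i\in D_j$, the relation $i\in V_k$ holds for all or for none of the $k\in J$ with $k\equiv j\pmod p$. In that case, move $i$ from $D_j$ to $E_j$, or delete it from $D_j$, respectively. On $J$ the sequence follows the new scheme and has the same switches. The old subspaces $W_k$ still satisfy (12), so the new scheme is admissible. A shift of the time origin also preserves admissibility. By induction,
$$\operatorname{sw}(J)\le C\quad\text{for quiet }J.\tag{17}$$

Fix an arbitrary $H$. We must bound $\operatorname{sw}([0,H])$, and may assume that $[0,H]$ is not quiet. Let $K<H$ be the largest integer for which $[K,H]$ is not quiet. By (17), it suffices to bound $\operatorname{sw}([0,K])$.

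*Step 1: reduction to the maps $T_k$.* Take $y^k$ from Lemma 1. Let $z^k$ be the component of $x^k-y^k$ in $W_k$ along $W_{k+1}^\perp$, and let $\beta_i^k=\rho_i(y^k)$. By (12) and (13),
$$\rho_i(x^k)=\langle a^i,z^k\rangle+\beta_i^k\qquad(i\in D_k),$$
$$z^{k+1}=B_kz^k-\alpha\sum_{i\in D_k}\lambda_i\big[(\langle a^i,z^k\rangle+\beta_i^k)^+-(\beta_i^k)^+\big]a^i.$$
So $\{y^k+z^k\}$ is an orbit, and $z^k\to0$. By Lemma 1, $\|z^k\|$ is nonincreasing and $\|z^K\|\le C\theta^{K-k}\|z^k\|$ for $k\le K$.

Because $[K,H]$ is not quiet, for each $i\in D_j$ the residual $\rho_i(x^k)$ takes both a positive and a nonpositive value at times $k\ge K$ congruent to $j$. Hence $-\|z^K\|<\beta_i^j\le\|z^K\|$, and in particular $z^K\ne0$. Since $|(t+\beta)^+-\beta^+-t^+|\le|\beta|$, it follows that $\|z^{k+1}-T_kz^k\|\le\alpha\|z^K\|$.

Put $u^k=z^k/\|z^k\|$ for $k\le K$. As soon as $K-k$ exceeds a suitable constant, we obtain $T_ku^k\ne0$ and
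$$\Big\|u^{k+1}-\frac{T_ku^k}{\|T_ku^k\|}\Big\|\le C\theta^{K-k},\qquad\Big|\frac{\rho_i(x^k)}{\|z^k\|}-\langle a^i,u^k\rangle\Big|\le C\theta^{K-k}\quad(i\in D_k).\tag{18}$$
Let $K'=K-m_0$, where $m_0$ is a large integer constant. By increasing $m_0$ we can make the errors in (18), for $k\le K'+1$, smaller than any prescribed constant. It remains to bound $\operatorname{sw}([0,K'])$.

*Step 2: intervals spent in $X$.* Let $J\subset[0,K']$ begin at a multiple of $p$, and suppose $u^k\in X$ for all multiples $k$ of $p$ in $J$. For these $k$, (18) gives $\|u^{k+p}-Ru^k\|\le C\theta^{K-k}$. (For $p=2$ we use that $T_1u/\|T_1u\|$ is Lipschitz on the unit sphere of $W_1$.) By Lemma 3, the polygon through these $u^k$ has length at most $C$.

Given a small constant $\delta'$, we can therefore cut $J$ into a bounded number of intervals with the following property. Each begins at a multiple $k_0$ of $p$, and $\|u^k-u^{k_0}\|\le\delta'$ for all multiples $k$ of $p$ in it.

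An interval with at most $p$ elements contains no switch. In any other, $\|Ru^{k_0}-u^{k_0}\|<\delta/2$, provided $\delta'$ is small and $m_0$ is large. Lemma 4 then gives $i,j$ with $|\ell_{ij}(u^{k_0})|>\delta/2$. By (18) and the Lipschitz continuity of $\ell_{ij}$, the residual $\rho_i(x^k)$ has the sign of $\ell_{ij}(u^{k_0})$ at all $k\equiv j\pmod p$ in the interval. So the interval is quiet, and (17) gives $\operatorname{sw}(J)\le C$.

For $p=2$ we can take $J=[0,K']$, which completes that case.

*Step 3: overshooting.* Let $p=1$. If $k\le K'$ and $q(u^k)\ge0$, then $u^k\in X$, and $q(u^{k+1})>0$ by Lemma 2 and (18). So $[0,K']$ consists of an interval $[0,k_1]$ on which $q(u^k)<0$, followed by an interval covered by Step 2. Either may be empty.

The set $Z$ is finite, and $R$ is continuous at its points. Choose a constant $\eta$ so small that:

* every nonzero $|\langle a^i,v\rangle|$ with $v\in Z$ exceeds $2\eta$;
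* if $v,v'\in Z$, $\|u-v\|<\eta$ and $\|Ru-v'\|<2\eta$, then $v'=Rv$.

Take $m$ from Lemma 7, and make the errors in (18) smaller than $\min\{\eta,1/m\}$. We may assume $k_1\ge m$. For $0\le k\le k_1-m$ there is $v^k\in Z$ with $\|u^k-v^k\|<\eta$, and the choice of $\eta$ forces $v^k=R^kv^0$. Define $v^k$ by this formula for all $k$. By Lemma 6, $v^{k+2}=v^k$.

For $k\le k_1-m$ and $i\in D$, (18) shows that $\rho_i(x^k)$ has the sign of $\langle a^i,v^k\rangle$ whenever the latter is nonzero. Hence on $[0,k_1-m]$ the sequence follows, with the same switches, the scheme of period 2 given by
$$E'_k=E\cup\{i\in D:\langle a^i,v^k\rangle>0\},\qquad D'_k=\{i\in D:\langle a^i,v^k\rangle=0\}.$$
For this scheme $B_k'v^k=Tv^k$ is a multiple of $v^{k+1}$. Therefore the subspaces $(v^{k+1})^\perp$ satisfy (12) in the role of $W_k$. By (4), $L$ is positive definite on them, so the scheme is admissible. The case $p=2$ now bounds $\operatorname{sw}([0,k_1-m])$, and only $m$ indices remain. ∎

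THEOREM 2. *Assume (3). Let $p=1$, $e^{k+1}=Te^k$ and $e^k\to0$. Then, for all large $k$,*
$$e^k=\sum_{j=1}^m\tau_j^kv^j+w^k,\tag{19}$$
*where $m\ge0$, $1>\tau_1>\dots>\tau_m>0$, and the $v^j$ are nonzero, mutually orthogonal, and orthogonal to $w^k$. Moreover, either $w^k=0$ for all large $k$, or*
$$w^{k+2}=\kappa w^k,\qquad\langle w^k,w^{k+1}\rangle<0$$
*for all large $k$, with $0<\kappa<\tau_m^2$ (where $\tau_0=1$).*

*Proof.* We use induction on the dimension of the span of the $e^k$, and show also that all terms of (19) lie in this span. If some $e^k=0$ there is nothing to prove. If $q(e^k)<0$ for all $k$, Lemma 6 gives the result with $m=0$.

In the remaining case, Lemma 2 shows that for large $k$ the vectors $u^k=e^k/\|e^k\|$ lie in $X$ and satisfy $q(u^k)\ge\min\{\gamma,\nu\}$. By Lemma 3 they converge to a unit vector $v$. Then $Tv=\tau v$ with $\tau=q(v)>0$. For large $k$ we have $e^{k+1}=T'e^k$, where $T'$ belongs to the scheme
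$$E'=E\cup\{i\in D:\langle a^i,v\rangle>0\},\qquad D'=\{i\in D:\langle a^i,v\rangle=0\}.$$
Here $B'v=\tau v$. So $T'$ preserves $v^\perp$, and $T'(tv+z)=t\tau v+T'z$.

Thus eventually $e^k=t\tau^kv+\bar e^k$, with $\bar e^k\perp v$ and $\bar e^{k+1}=T'\bar e^k$. Since $u^k\to v$ and $e^k\to0$, we have $t\ne0$, $\tau<1$ and $\bar e^k=o(\tau^k)$. The vector $v$ lies in the span of the $e^k$, so the $\bar e^k$ span a proper subspace of it. Apply the induction hypothesis to $\bar e^k$. By orthogonality each resulting term is $o(\tau^k)$, which gives the ordering of the rates. ∎

We can now state the main result.

THEOREM 3. *Let $0<\alpha<2$, or more generally let $\alpha>0$ satisfy (3). There is an integer $\mathcal N$, depending only on the $a^i$, the $\lambda_i$ and $\alpha$, with the following property. For every $b$ and every $x^0$, the sequence (2) converges to a minimizer $x^*$ of $f$, and:*

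(i) *$V_{k+2}=V_k$ for all $k\ge0$, with at most $\mathcal N$ exceptions.*

(ii) *For all large $k$, the error $e^k=x^k-x^*$ has the form described in Theorem 2.*

(iii) *Unless $x^k=x^*$ for some $k$, the ratio $\|e^{k+2}\|/\|e^k\|$ converges. Its limit is $\tau_1^2$ if $m\ge1$, and $\kappa$ if $m=0$.*

(iv) *For all large $k$, the linear system*
$$\sum_{j=0}^nc_j=1,\qquad\sum_{j=0}^nc_j\,(x^{k+2j+2}-x^{k+2j})=0\tag{20}$$
*is solvable, and every solution satisfies $\sum_{j=0}^nc_jx^{k+2j}=x^*$.*

*Proof.* Convergence to a fixed point of $P$ follows from Lemma 1, and (i) from Theorem 1.

Let $E=\{i:\rho_i(x^*)>0\}$ and $D=\{i:\rho_i(x^*)=0\}$. For large $k$ we have $e^{k+1}=Te^k$, with $T$ the map of this scheme. So Theorem 2 gives (ii), and (iii) follows from (ii).

For fixed large $k$, (ii) gives $e^{k+2j}=\sum_l\sigma_l^jg^l$ for $j\ge0$, with $0<\sigma_l<1$ and at most $n$ nonzero, mutually orthogonal vectors $g^l$. For the polynomial $\pi(t)=\sum c_jt^j$, the system (20) says that $\pi(1)=1$ and $\pi(\sigma_l)=0$ for all $l$. Such a polynomial of degree at most $n$ exists. For any such polynomial, $\sum_jc_je^{k+2j}=\sum_l\pi(\sigma_l)g^l=0$. ∎

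Part (iv) says that polynomial extrapolation [3], applied to every second iterate, is eventually exact. If each extrapolated point $\hat x$ is tested for $P\hat x=\hat x$, one obtains, in exact arithmetic, a weighted least squares solution after finitely many steps.

Note that $\mathcal N$ bounds the number of exceptions in (i), and not the time of the last one. Our proof uses compactness and gives no explicit value for it.

Period two cannot be replaced by period one for any $\alpha\in(1,2)$. On the real line take the inequalities $x\le-1$, $-x\le-1$, $x\le0$, with weights $(1-\epsilon)/2$, $(1-\epsilon)/2$, $\epsilon$, where $\alpha(1-\epsilon)>1$. For $0<|x|<1$, a step multiplies $x$ by $1-\alpha$ if $x>0$ and by $1-\alpha(1-\epsilon)$ if $x<0$. Both factors lie in $(-1,0)$, so the third inequality is violated at exactly every second step. The ratio $\|e^{k+1}\|/\|e^k\|$ has no limit.

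The same example shows that (i) does not extend to arbitrary variable relaxation. A step with parameter $1/2$ preserves the sign of $x$, so mixing the parameters $1/2$ and $\alpha$ produces any sign pattern.

## 5. THE CASE OF A RELAXATION PARAMETER GREATER THAN 2

Theorem 3 applies to $\alpha>2$ whenever (3) holds. We now show that the number 2 cannot be increased, either in the hypothesis $\alpha<2$ or in (3). The proof uses the interval covering argument of Li and Yorke [13].

THEOREM 4. *Let $\alpha>2$ and $0<\epsilon\le\min\{1/4,\alpha-2\}$. There are a system (1) and weights with $\alpha(\mu_1+\mu_2)=2+\epsilon$ such that (2) converges from every starting point, but $\{V_k\}$ is not eventually periodic for some starting point.*

*Proof.* Take the following seven inequalities.

| Inequality | Value of $\alpha\lambda_i$ |
|---|---|
| $\pm x_1\le-1$ | $(1-3\epsilon)/2$ each |
| $\pm x_2\le-1$ | $(1-2\epsilon)/2$ each |
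| $\pm(x_1-x_2)/\sqrt2\le-1$ | $\epsilon$ each |
| $x_1\le0$ | $4\epsilon$ |

These values add up to $2+\epsilon$. If $\alpha>2+\epsilon$, add new variables $x_j$, each with one inequality $x_j\le0$. Give these inequalities values $\alpha\lambda_i\le1/2$ with sum $\alpha-2-\epsilon$.

The two largest eigenvalues of $\alpha M$ are $1+\epsilon(1\pm\sqrt{13})/2$. Their sum is $2+\epsilon$, and $\alpha\mu_1<2$. So Lemma 1 gives convergence from every starting point.

In the open unit disc of the $(x_1,x_2)$-plane, a step of (2) is the map
$$(x_1,x_2)\mapsto\epsilon\,(x_2-2|x_1|,\ x_1+x_2).$$
Both of its linear pieces have norm less than $3\epsilon$, so it preserves the disc. If $x_2>0$ and $t=x_1/x_2\in[-1/2,1]$, then $x_2$ stays positive and $t$ is replaced by
$$\chi(t)=\frac{1-2|t|}{1+t}.$$
The function $\chi$ maps $I_-=[-1/2,0]$ onto $I_+=[0,1]$, and maps $I_+$ onto $I_-\cup I_+$.

Let $I_k=I_-$ for $k=2,4,8,\dots$, and $I_k=I_+$ for all other $k\ge0$. Then $\chi(I_k)\supset I_{k+1}$. Hence the nested compact sets $\{t:\chi^k(t)\in I_k\text{ for }0\le k\le H\}$ are nonempty, and they have a common point $t_0$.

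The orbit of $t_0$ never meets $0$. Otherwise it would follow the cycle $0,1,-1/2$ and leave $I_+$ at every third step. Start (2) at a point of the disc with $x_2>0$ and $x_1/x_2=t_0$. The inequality $x_1\le0$ is then satisfied exactly at the steps $k=2,4,8,\dots$, so $\{V_k\}$ is not eventually periodic. ∎

The boundary case $\alpha(\mu_1+\mu_2)=2$, which includes $\alpha=2$ for systems of rank 2, is covered by neither Theorem 3 nor Theorem 4. We also leave open whether, for $1<\alpha<2$, the number $\mathcal N$ can be bounded in terms of $r$ and $\alpha$ alone.
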